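# Multi-Pass Space Lower Bounds for Finding Minimum Quasi-Identifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A $(1-\epsilon)$-distinct quasi-identifier is a set of attributes that takes at least $(1-\epsilon)n$ different values on a table with $n$ tuples. Motwani and Xu showed that a sample of about $\sqrt{n/\epsilon}$ tuples, up to a factor depending on the number $m$ of attributes, determines such a set that is no larger than the minimum key. Any single candidate can be checked in far less space. We ask whether sketching, or scanning the table several times, can replace the sample.

We prove that finding such a set in $p$ passes with $s$ bits of memory requires $ps\ge m\sqrt{n/\epsilon}\cdot n^{-o(1)}$. The bound holds for randomized algorithms with unlimited running time, on Boolean tables, for $\log^6 n\le m\le n$ and $n^{-1/3}\le\epsilon\le2^{-12}$. In this range, for tables with a key of size $n^{o(1)}$, one pass of uniform sampling is therefore optimal up to a factor $n^{o(1)}$ among all algorithms with $n^{o(1)}$ passes.

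## 1 Introduction

A few attributes of a table often single out nearly all of its tuples. Such a set, called a quasi-identifier, lets an outsider link published records to individuals [17], and a small one makes the attack cheap. A publisher who audits a large table would like to find the smallest such set while keeping little of the table in memory.

Motwani and Xu [13] gave sampling algorithms for this task under two measures of quality. When quality is the fraction of tuple pairs separated, their sample size does not depend on the number $n$ of tuples. When it is the fraction of distinct values, the sample grows like $\sqrt n$.

The birthday paradox explains why uniform sampling needs that many tuples, but it does not apply to an algorithm that reads the whole table. For constant $\epsilon$, the distinct values of one attribute set can be counted approximately in logarithmic space [9]. Known lower bounds for counting over many attribute sets reveal the relevant set only after the data [3], and a second pass defeats them. With several passes, an algorithm can propose candidates, test them, and learn from the collisions it finds.

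In this paper we show that these abilities give essentially no saving when the answer must be no larger than the minimum key and the number of passes is subpolynomial. We hide one key in a random table in which every attribute set of that size would otherwise have many collisions. We then prove that an algorithm with too little memory cannot detect the change.

### 1.1 Definitions and Overview of Results

All tables have pairwise different tuples, and logarithms are to base 2. The *distinct ratio* of an attribute set is the number of values it takes, divided by the number of tuples. A *key* has ratio 1, and a *$(1-\epsilon)$-distinct quasi-identifier* has ratio at least $1-\epsilon$. We write $I^*$ for a minimum key.

A *$p$-pass algorithm with space $s$* reads the tuples $p$ times in the same order. It keeps $s$ bits between consecutive tuples and computes its answer from its final memory. It knows the dimensions of the table and its position in the scan. Computation and shared random bits are free. On every input it must succeed with probability at least $2/3$.

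> **Gap Key Problem** $(\kappa,t,\epsilon)$: distinguish tables that have a key of size at most $\kappa$ from tables that have no $(1-\epsilon)$-distinct quasi-identifier of size at most $\kappa+t$.

**THEOREM 1.1.** *Fix $\gamma>0$ and let $n$ be sufficiently large. Let $\log^6n\le m\le n$ and $\epsilon\ge n^{-1/3}$, and let $t\ge0$ be an integer with $2^t\epsilon\le2^{-12}$. There is $\kappa\le\log(n/(2^t\epsilon))$ such that every $p$-pass algorithm with space $s$ for the Gap Key Problem $(\kappa,t,\epsilon)$, on Boolean tables with $m$ attributes and at most $n$ tuples, satisfies*
$$ps\ \ge\ m\sqrt{\frac{n}{2^t\epsilon}}\;n^{-\gamma}.$$

**COROLLARY 1.1.** *Under the same assumptions, this bound holds for finding a $(1-\epsilon)$-distinct quasi-identifier of size at most $|I^*|+t$. If $\epsilon=n^{-a}$ for a fixed $0<a\le1/3$, then finding one of size at most $\alpha|I^*|$, for a fixed $1\le\alpha<1+a$, requires $ps\ge mn^{1/2-\gamma}$.*

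*Proof.* Comparing the output size with $\kappa+t$ solves the gap problem. For the second claim take $t=\lfloor a\log n\rfloor-12$. Then $\kappa\le\log n+13$, so $\alpha\kappa\le\kappa+t$ for large $n$. □

For comparison, we recall the sampling argument of [13] for a Boolean table with $n$ tuples and a key of size at most $\kappa$. A set with distinct ratio below $1-\epsilon$ leaves at least $\epsilon n/2$ disjoint pairs unseparated. If each tuple is kept with probability $\pi$, this set is a key of the sample with probability at most $e^{-\pi^2\epsilon n/2}$. By a union bound over sets of size at most $\kappa$, one pass with
$$O\big(m\sqrt{n\kappa\log m/\epsilon}\big)$$
bits, followed by exhaustive search, finds a $(1-\epsilon)$-distinct quasi-identifier of size at most $|I^*|$. For $t=0$ and $p,\kappa=n^{o(1)}$, Theorem 1.1 matches this bound in $m$, $n$ and $\epsilon$ together, up to $n^{o(1)}$.

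The proof has three parts.

1. We construct a uniform and a planted distribution of tables. We reduce Theorem 1.1 to comparing their probabilities on products of two sets, each recognizable in small space. (Section 2)
2. We show that in any large set recognizable in small space, a sparse random collection of parities takes *every* pattern with nearly its uniform probability or more. (Section 3)
3. We combine this pointwise statement with an average-case statement about the remaining parities to complete the comparison. (Section 4)

## 2 Hiding a Key in a Table

We may assume $\gamma<1/10$, and it suffices to prove the theorem with $n^{-2\gamma}$ in place of $n^{-\gamma}$. Implied constants and $o(1)$ terms depend only on $\gamma$.

### 2.1 The Table

Set
$$\nu=\lfloor(1-\gamma)\log n\rfloor,\qquad g=\Big\lfloor\log\frac1{2^t\epsilon}\Big\rfloor-7,\qquad \ell=\nu+g,$$
$$N=2^\ell,\qquad R=2^\nu,\qquad r=R-1,$$
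$$\lambda=N^{1/2-\gamma},\qquad k=2^{\lceil3/\gamma\rceil},\qquad \zeta=N^{-k-5}.$$
Then $g\ge5$, $r\le N\le n^{4/3}$, and $k$ is a constant. Let $d$ be the least integer with $2\ell^{-d/2}\le\zeta$, so that $d=O(\ell/\log\ell)$. Finally put
$$w=\lfloor m/(4d)\rfloor,\qquad \Delta=w/\ell,\qquad \kappa=\ell+2d.$$
For large $n$ we have $\Delta\ge\ell^3$ and $\kappa\le\log(n/(2^t\epsilon))$.

A *word* is an element of $U=\mathbb F_2^{d\times w}$, and a *selector* is an element $c\in[w]^d$. The *label* of a word $u$ under $c$ is
$$\chi_c(u)=(-1)^{\sum_j u(j,c_j)}.$$

The table is built from $2r$ *records*. Left records are indexed by the vectors $(x,0)\in\mathbb F_2^{2\nu}$ with $0\ne x\in\mathbb F_2^\nu$, and right records by the vectors $(0,y)$ with $y\ne0$. Record $z$ holds two words $u_z^1,u_z^2$, in *slots* 1 and 2.

Fix a list $\mathcal G$ of $4\ell^5$ vectors in $\mathbb F_2^{2\nu}$ such that
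$$\big|\mathbb E_{G\in\mathcal G}(-1)^{\langle G,z\rangle}\big|\le\ell^{-2}\qquad\text{for all }z\ne0.\tag{2.1}$$
Such a list exists by Hoeffding's inequality and a union bound.

Record $z$ produces one tuple for each pair of even-weight *masks* $e^1,e^2\in\mathbb F_2^d$. The tuple has two kinds of attributes.

- For each $G\in\mathcal G$ there is an *address attribute*, with value $\langle G,z\rangle$.
- For each $(\sigma,j,h)\in\{1,2\}\times[d]\times[w]$ there is a *payload attribute*, with value $u_z^\sigma(j,h)+e_j^\sigma$. It belongs to *group* $j$ of slot $\sigma$.

We add constant attributes to reach $m$. There are $2r\cdot4^{d-1}\le n$ tuples. They are pairwise different, because address attributes separate different records by (2.1), and payload attributes separate different masks. The stream lists them record by record, left records first.

Table 1 illustrates the masks. The attributes chosen by a selector show the label of a word and nothing else about it.

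| mask | $(1,1)$ | $(1,2)$ | $(2,1)$ | $(2,2)$ |
|---|---|---|---|---|
| 00 | 0 | 1 | 1 | 1 |
| 11 | 1 | 0 | 0 | 0 |

**Table 1.** One slot of one record with $d=w=2$. Columns are named $(j,h)$. Selector $(1,1)$ sees all odd vectors, and selector $(2,1)$ sees all even vectors.

### 2.2 Uniform Tables

Let $\mathcal D_0$ be the distribution in which all words are independent and uniform.

**LEMMA 2.1.** *With probability $1-o(1)$, a table from $\mathcal D_0$ has no $(1-\epsilon)$-distinct quasi-identifier of size at most $\kappa+t$.*

*Proof.* Fix a set $K$ with $a$ address attributes and $b$ payload attributes, where $a+b\le\kappa+t$. If $K$ misses two groups of one slot, flipping those two mask bits does not change a tuple's value on $K$. Its distinct ratio is then at most $1/2$.

Otherwise the pairs of masks map injectively onto a subspace $C\subseteq\mathbb F_2^b$ of dimension $2d-2$. The tuples of a record project bijectively onto one address together with one coset of $C$. Call this address and coset the record's *signature*. The distinct ratio of $K$ is $1-Y/(2r)$, where $Y$ is the number of records minus the number of different signatures.

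The cosets are independent and uniform among $q=2^{b-2d+2}$ possibilities, and
$$\frac{R}{2^aq}\ \ge\ \theta:=2^{-g-t-2}\ \ge\ 32\epsilon.$$
To estimate $\mathbb EY$, add a record with index zero on each side. This changes $Y$ by at most 2 and makes the address a linear map on each side.

If both maps are injective, at least $R^2/2^a$ disjoint left-right pairs have equal addresses. Each has equal cosets with probability $1/q$, giving at least $\theta R$ repetitions in expectation.

Otherwise one map has fibers of even size $f\ge R/2^a$. Each record in the second half of a fiber repeats a signature from the first half with probability
$$1-(1-1/q)^{f/2}\ge1-e^{-\theta/2}\ge\theta/4.$$
In both cases $\mathbb EY\ge\theta R/8-2\ge4\epsilon R-2$.

McDiarmid's inequality [12] says that a function of $j$ independent variables, each affecting it by at most 1, falls $y$ below its mean with probability at most $e^{-2y^2/j}$. Hence $Y\ge3\epsilon R-2>2\epsilon r$ except with probability $e^{-\epsilon^2R}$. We have $\epsilon^2R\ge n^{1/3-\gamma}/2$, and there are only $2^{O(\log^2n)}$ sets $K$. □

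### 2.3 Planted Tables

The distribution $\mathcal D_1$ is generated as follows.

1. Choose a uniform selector $c$ and independent uniform $G_1,\dots,G_\ell\in\mathcal G$.
2. If the address $z\mapsto(\langle G_i,z\rangle)_{i\le\ell}$ is injective on each side, let $M$ be the matching of left and right records with equal addresses. Otherwise let $M=\emptyset$.
3. For each edge $e\in M$, choose a slot $\sigma_e$ independently and uniformly.
4. Choose all words uniformly, conditioned on the two ends of every $e\in M$ having different labels under $c$ in slot $\sigma_e$.

**LEMMA 2.2.** *A table from $\mathcal D_1$ has a key of size at most $\kappa$ with probability at least $7/8$. Moreover, for fixed sets $L,L'$ of at most $\lambda$ left and right records respectively, $X=|M\cap(L\times L')|$ satisfies*
$$\Pr[X>0]\le2N^{-2\gamma},\qquad \mathbb E\binom Xk\le N^{-4}.\tag{2.2}$$

*Proof.* By (2.1), a random $G\in\mathcal G$ is orthogonal to $j$ given linearly independent vectors with probability at most $2^{-j}+\ell^{-2}$. For constant $j$, all of $G_1,\dots,G_\ell$ are therefore orthogonal to them with probability at most $2N^{-j}$.

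Taking $j=1$, injectivity fails with probability at most $4R/N\le1/8$. Suppose it holds, and take the chosen address attributes together with the $2d$ attributes $(\sigma,j,c_j)$. The signature of a record is then its address and its two labels. Records with equal addresses form an edge of $M$ and differ in a label, so this set is a key.

An edge between $(x,0)$ and $(0,y)$ gives a nonzero vector $(x,y)$ orthogonal to every $G_i$. Any $2^{j-1}$ different nonzero vectors have rank at least $j$. For constant $j$, therefore,
$$\Pr[X\ge2^{j-1}]\le2(\lambda^2/N)^j=2N^{-2\gamma j}.$$
This gives the first bound in (2.2). It also gives $\Pr[X\ge k]\le2N^{-6}$, and $\Pr[X\ge k']\le2N^{-k-6}$ for some constant $k'$. Since $X\le N$, we get $\mathbb E\binom Xk=O(N^{-6})$. □

### 2.4 Reduction to Rectangles

Number the records on each side $1,\dots,r$ in stream order. Let $\Omega$ be $U$ or $U^2$. The *measure* of a subset of $\Omega^r$ is its uniform probability.

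A *program* reads $u_1,\dots,u_r\in\Omega$ once, in order, using a deterministic transition function for each step. Transitions may be missing, and a missing transition rejects. The *width* is the largest number of states at one step. A set $B\subseteq\Omega^r$ is *$S$-simple* if it has measure at least $2^{-S}$ and is the set accepted by a program of width at most $2^S$.

**THEOREM 2.1.** *Let $\Delta\le S\le\Delta\lambda/\ell^4$. If $B,B'\subseteq(U^2)^r$ are $S$-simple, then*
$$\mathcal D_1(B\times B')\ge(1-o(1))\,\mathcal D_0(B\times B').$$

We prove this in Section 4. First we derive the main result from it.

*Proof of Theorem 1.1.* Put $S=2ps+\Delta$, and suppose $S\le\Delta\lambda/\ell^4$. Fix the algorithm's random bits. Its *transcript* lists the memory contents at the middle and at the end of every pass, and determines its answer.

The inputs with a given transcript form a rectangle $B\times B'$. A program of width $2^{ps}$ recognizes $B$: it runs the left halves of all $p$ passes simultaneously from their prescribed starting states, and checks their prescribed ending states. The same holds for $B'$.

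There are at most $2^{2ps}$ transcripts, so those of measure below $2^{-S}$ have total measure at most $2^{-\Delta}$. Theorem 2.1 applies to all the others. Averaging over the random bits, any answer has probability under $\mathcal D_1$ at least its probability under $\mathcal D_0$ minus $o(1)$.

By Lemmas 2.1 and 2.2, the answer "no small quasi-identifier" has probability at least $2/3-o(1)$ under $\mathcal D_0$ and at most $1/3+1/8$ under $\mathcal D_1$. This is a contradiction.

Hence $ps=\Omega(\Delta\lambda/\ell^4)=\Omega(mN^{1/2-\gamma}/\ell^6)$. Since $2^{-9}n^{1-\gamma}/(2^t\epsilon)\le N\le n^{4/3}$, this is at least $m\sqrt{n/(2^t\epsilon)}\,n^{-2\gamma}$ for large $n$. □

## 3 Prescribing Labels in Simple Sets

We first show that a word with high entropy has a nearly unbiased label (Section 3.1). Next we isolate the positions where a simple set has low entropy (Section 3.2), and bound correlations among $k$ labels (Section 3.3). These tools yield the pointwise statement (Section 3.4). Throughout, $c$ is a uniform selector.

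### 3.1 The Label of One Word

The following is a standard consequence of hypercontractivity.

**LEMMA 3.1.** *If $f:U\to[0,2^\Delta]$ and $\mathbb Ef\le1$, then $\mathbb E_c\,|\mathbb E[f\chi_c]|\le\zeta$.*

*Proof.* Let $P=\sum_c\mathbb E[f\chi_c]\,\chi_c$, a polynomial of degree at most $d$ in independent signs. Every such polynomial satisfies $\|P\|_q\le(q-1)^{d/2}\|P\|_2$ for $q\ge2$ [14, Theorem 9.21]. Also $\|f\|_{\Delta/(\Delta-1)}\le2$. By Hölder's inequality,
$$\|P\|_2^2=\mathbb E[fP]\le2\Delta^{d/2}\|P\|_2.$$
There are $w^d$ selectors, so by Cauchy–Schwarz the required average is at most $2(\Delta/w)^{d/2}\le\zeta$. □

### 3.2 Listing the Predictable Positions

For $u\in B\subseteq\Omega^r$ define
$$\rho_i^B(u)=|\Omega|\cdot\Pr_{u'\in B}[\,u'_i=u_i\mid u'_{<i}=u_{<i}\,].$$
We call $B$ *smooth outside $J$* if $\Pr_{u\in B}[\rho_i^B(u)>2^\Delta]\le\zeta$ for every $i\notin J$.

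Suppose this holds, $u$ is uniform in $B$, and $y$ is the word in a fixed slot of $u_i$ with $i\notin J$. (If $\Omega=U$, then $y=u_i$.) We have
$$\mathbb E_c\,\mathbb E\,\big|\mathbb E[\chi_c(y)\mid u_{<i}]\big|\le2\zeta.\tag{3.1}$$
Indeed, split the conditional distribution of $u_i$ according to whether $\rho_i^B\le2^\Delta$. Lemma 3.1 applies to the marginal of the first piece, and the second has average mass at most $\zeta$.

**LEMMA 3.2.** *Let $B\subseteq\Omega^r$ be $S$-simple, where $S\ge\Delta$. All but an $o(1)$ fraction of $B$ can be partitioned into $4S$-simple sets, each smooth outside a set of at most $\ell^2S/\Delta$ positions.*

*Proof.* We reveal which positions are predictable. This may make other positions predictable, so we repeat.

Let $T=(2k+12)\ell$ and $D=\Delta/T$. Start with $B_0=\Omega^r$ and $B_1=B$. For $u\in B$ and $j=1,\dots,T$, put
$$J_j(u)=\{i:\rho_i^{B_j}(u)>2^D\rho_i^{B_{j-1}}(u)\},\qquad B_{j+1}=\{u'\in B_j:J_j(u')=J_j(u)\}.$$
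The possible sets $B_T$ partition $B$. Each is specified by $J_1,\dots,J_{T-1}$, and we give it the list $J=J_1\cup\dots\cup J_{T-1}$.

*Width.* Each $B_j$ with $j\ge1$ is recognized by the program for $B$ with some transitions deleted. Assume this up to $j$. For $u\in B_j$, both $\rho_i^{B_j}(u)$ and $\rho_i^{B_{j-1}}(u)$ depend only on $u_i$ and the state before step $i$. Thus $i\in J_j(u)$ is a property of the transition taken. Deleting the transitions that disagree with the specified $J_j$ gives a program for $B_{j+1}$.

*List sizes.* Let $P,P_0$ be distributions, and let $h$ be the $P$-probability that $P>2^DP_0$. The log-sum inequality gives
$$\mathrm{KL}(P\|P_0)\ge hD+(1-h)\log(1-h)\ge hD/2.$$
By the chain rule for relative entropy,
$$\mathbb E_{u\in B_j}|J_j(u)|\le\frac2D\log\frac{|B_{j-1}|}{|B_j|}.$$
Now take $u$ uniform in $B$, and let $a_j=\mathbb E|J_j|$. We obtain $a_1\le2S/D$ and $a_{j+1}\le(2/D)H(J_j)$, where $H$ is entropy. By subadditivity and concavity,
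$$H(J_j)\le a_j\log(eN/a_j)\le T\max(a_j,\zeta^2).$$
Since $\Delta\ge\ell^3$, we have $2T/D\le1/2$, and so $a_{j+1}\le\frac12\max(a_j,\zeta^2)$. Using also $a_1\le N$, we conclude that
$$a_T\le\zeta^2,\qquad \sum_{j<T}a_j=O(\ell S/\Delta).$$

*Discarding parts.* Discard the parts on which $|J_T|$ has mean above $\zeta$, and those with $\sum_{j<T}|J_j|>\ell^2S/\Delta$. By Markov's inequality this loses an $O(1/\ell)$ fraction of $B$. Each remaining part is smooth outside its list, because $i\notin J\cup J_T(u)$ implies $\rho_i^{B_T}(u)\le2^{TD}=2^\Delta$.

At most $(TN+1)^{\ell^2S/\Delta}\le2^{2S}$ parts remain. Discarding those of measure below $2^{-4S}$ loses at most a further $2^{-S}$ fraction of $B$. □

### 3.3 Correlations Among $k$ Labels

For $u\in U^r$ and $F\subseteq[r]$, write $u_F=\sum_{i\in F}u_i$. Then $\chi_c(u_F)=\prod_{i\in F}\chi_c(u_i)$.

**LEMMA 3.3.** *Let $B\subseteq U^r$ have measure at least $2^{-S}$, where $S\ge\Delta$. There is a random set $L\subseteq[r]$, always of size at most $4kS/\Delta$, such that every $k$-element set $F$ satisfies*
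$$\mathbb E_c\,\big|\mathbb E_{u\in B}\,\chi_c(u_F)\big|\le\Pr[F\subseteq L]+2\zeta.$$

*Proof.* Let $H_F$ be the set of words that $u_F$ equals with probability above $2^\Delta/|U|$, for $u$ uniform in $B$. Its measure is at most $2^{-\Delta}$. Call $F$ *exposed* at $u$ if $u_F\in H_F$. By Lemma 3.1, the left side above is at most $\Pr_{u\in B}[F\text{ is exposed}]+\zeta$.

Suppose the exposed $k$-element sets cover more than $4kS/\Delta$ positions. Then we can choose $j=\lceil4S/\Delta\rceil$ of them, each containing a position outside the earlier ones. For any fixed sequence of this kind, the $j$ sums are independent and uniform when $u$ is uniform in $U^r$. The event therefore has measure at most
$$(N^k2^{-\Delta})^j\le2^{-j\Delta/2}\le2^{-2S}.$$
Its probability within $B$ is at most $2^{-S}\le\zeta$.

Draw $u$ uniformly from $B$. Let $L$ be empty on this event, and the union of the exposed sets otherwise. □

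### 3.4 Prescribing a Sparse Set of Labels

For nonempty $B\subseteq U^r$ and $Q\subseteq[r]$, define
$$\operatorname{flat}(B;Q,c)=\min_{v\in\{\pm1\}^Q}2^{|Q|}\Pr_{u\in B}[\,\chi_c(u_i)=v_i\text{ for all }i\in Q\,].$$
This lies in $[0,1]$. Closeness to uniform in statistical distance gives no useful bound on it, since a single pattern could be missing.

Call a random set $Q$ *sparse* if $X=|Q\cap L|$ satisfies (2.2) for every fixed $L$ of size at most $\lambda$.

**LEMMA 3.4.** *Let $B\subseteq U^r$ be $S$-simple, where $\Delta\le S\le\Delta\lambda/\ell^3$. If $Q$ is sparse and independent of $c$, then $\mathbb E\operatorname{flat}(B;Q,c)=1-o(1)$.*

The idea is to generate $u\in B$ from left to right, forcing the desired label at each position of $Q$. Each forced label costs a factor of about 2, provided it was nearly unbiased. We must show that earlier forcing rarely leads to a state where it is biased.

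*Proof.* The flatness of a disjoint union is at least the weighted average of the flatnesses of its parts. By Lemma 3.2 we may thus assume that $B$ is $4S$-simple and smooth outside a set $J$ with $|J|\le\lambda$. With probability $1-o(1)$, $Q$ avoids $J$. Fix such a $Q$, a selector $c$ and a pattern $v$.

Let $u$ be uniform in $B$, and let $Z_i$ be the program's state after step $i$. Given $u_{\le i}$, the distribution of the suffix depends only on $Z_i$. In particular,
$$\beta_i=\mathbb E[\chi_c(u_i)\mid u_{<i}]$$
is a function of $Z_{i-1}$. Let $\phi_i$ be the indicator of $|\beta_i|>N^{-2}$. For $i\in Q$, put
$$\xi_i=\begin{cases}\dfrac{1+v_i\chi_c(u_i)}{1+v_i\beta_i}-1&\text{if }\phi_i=0,\\[2mm]0&\text{if }\phi_i=1.\end{cases}$$
Then
$$\mathbb E[\xi_i\mid u_{<i}]=0,\qquad -1\le\xi_i\le2,\qquad |\xi_i-v_i\chi_c(u_i)|\le N^2|\beta_i|.\tag{3.2}$$

The product $\Lambda=\prod_{i\in Q}(1+\xi_i)$ is nonnegative and has mean 1. If $\phi_i=0$ for all $i\in Q$, then $\prod_{i\in Q}(1+v_i\chi_c(u_i))\ge(1-1/N)\Lambda$. Consequently
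$$2^{|Q|}\Pr[\text{the labels on }Q\text{ equal }v]\ \ge\ 1-\frac1N-\sum_{i\in Q}\mathbb E[\Lambda\phi_i].\tag{3.3}$$

Fix $i\in Q$ and let $Q_i=\{j\in Q:j<i\}$. By (3.2), the factors of $\Lambda$ with $j\ge i$ can be removed from $\mathbb E[\Lambda\phi_i]$. Write $\xi_F=\prod_{j\in F}\xi_j$. Grouping subsets by their first $k$ elements, as in Forbes and Kelley [5], gives
$$\prod_{j\in Q_i}(1+\xi_j)=\sum_{\substack{F\subseteq Q_i\\|F|<k}}\xi_F+\sum_{\substack{F\subseteq Q_i\\|F|=k}}\xi_F\prod_{\substack{j\in Q_i\\j>\max F}}(1+\xi_j).\tag{3.4}$$
Since $\phi_i\le N^2|\beta_i|$, the first sum contributes at most $(2N)^kN^2\,\mathbb E|\beta_i|$.

Consider a term of the second sum, and let $\tau=\max F$. The quantity
$$\mathbb E\Big[\phi_i\prod_{j\in Q_i,\ j>\tau}(1+\xi_j)\ \Big|\ u_{\le\tau}\Big]$$
is a function of $Z_\tau$. It lies in $[0,1]$, because the product is nonnegative and has conditional mean 1. Replacing each factor of $\xi_F$ by $v_j\chi_c(u_j)$ and using (3.2), we see that the term contributes at most
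$$\Gamma_F(c)+2^kN^2\sum_{j\in F}\mathbb E|\beta_j|,\qquad\text{where }\ \Gamma_F(c)=\mathbb E\big|\mathbb E[\chi_c(u_F)\mid Z_{\max F}]\big|.$$

None of these bounds depends on $v$. With $b(c)=\sum_{j\notin J}\mathbb E|\beta_j|$, inequality (3.3) gives
$$1-\operatorname{flat}(B;Q,c)\le\frac1N+2^{k+1}N^{k+3}b(c)+N\sum_{F\subseteq Q,\ |F|=k}\Gamma_F(c).\tag{3.5}$$
By (3.1), $\mathbb E_c\,b(c)\le2N\zeta$. The middle term therefore has mean $O(1/N)$.

For the last term, fix $\tau$. Values of $Z_\tau$ with probability below $2^{-5S}$ have total probability at most $2^{-S}\le\zeta$. Every other value determines a subset of $B$ of measure at least $2^{-9S}$. Apply Lemma 3.3 to each of these subsets and average over $Z_\tau$. This gives a random set $L_\tau$, independent of $Q$ and of size at most $36kS/\Delta\le\lambda$, such that
$$\mathbb E_c\,\Gamma_F(c)\le\Pr[F\subseteq L_\tau]+3\zeta\qquad\text{whenever }\max F=\tau.$$
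Since $Q$ is sparse, the last term of (3.5) has mean at most
$$N\sum_{\tau=1}^r\mathbb E\binom{|Q\cap L_\tau|}{k}+3N^{k+1}\zeta=O(N^{-2}).\qquad\square$$

## 4 Comparing the Two Distributions

We now prove Theorem 2.1. Edges with no listed end have nearly uniform labels on both sides. For an edge with one listed end, we accept whatever label appears there and prescribe the label at the other end.

*Proof of Theorem 2.1.* Apply Lemma 3.2 to both sides. It suffices to treat one pair of parts. So assume that $B,B'$ are $4S$-simple and smooth outside fixed sets $J,J'$ of size at most $\lambda$. Let $u\in B$ and $u'\in B'$ be independent and uniform.

Fix the choices $c$, $M$ and $(\sigma_e)$ in the definition of $\mathcal D_1$. For each edge $e=(i,j)$, put
$$a_e=\chi_c(u_i^{\sigma_e}),\qquad a'_e=-\chi_c\big((u'_j)^{\sigma_e}\big).$$
Planting conditions on an event of uniform probability $2^{-|M|}$. Hence
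$$\frac{\mathcal D_1(B\times B')}{\mathcal D_0(B\times B')}=\mathbb E_{c,M,\sigma}\big[\,2^{|M|}\Pr[a=a']\,\big].\tag{4.1}$$

Let $V$ be the set of edges with no end in $J$ or $J'$. Let $E$ be the edges with left end in $J$, and $E'$ those with right end in $J'$. By Lemma 2.2, $E\cap E'=\emptyset$ with probability $1-o(1)$.

**Edges with no listed end.** Let $\eta$ be the statistical distance of $a_V$ from uniform. Reveal these labels in stream order. The distance is at most the sum of their expected absolute conditional biases, and conditioning on all earlier records can only increase each term. By (3.1), the average of $\eta$ over the planting choices is at most $2N\zeta$. The same holds for the distance $\eta'$ of $a'_V$ from uniform.

**Edges with a listed end.** Let $Q$ be the set of left ends of $E'$. It is sparse by Lemma 2.2, and independent of $c$.

Give each matched left record the slot of its edge, and each unmatched one an independent random slot. Call this assignment $\sigma\in\{1,2\}^r$. Let $\tilde\sigma$ be obtained from $\sigma$ by switching the slot at every position of $Q$. Given $M$ and $c$, the assignment $\sigma$ is uniform. So $\tilde\sigma$ is uniform and *independent of $(M,c)$*.

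Reveal the words $\tilde u=(u_i^{\tilde\sigma_i})_{i\le r}$. They determine $a_e$ for every $e\notin E'$. The unrevealed words are uniform in a section $\tilde B\subseteq U^r$ of $B$, and their labels on $Q$ are exactly $a_{E'}$.

Fixing words does not increase the width of a program. Also, $\tilde B$ has measure at least $2^{-5S}$ except with probability $2^{-S}$. Thus $\tilde B$ is $5S$-simple with probability $1-o(1)$, and it is independent of $(Q,c)$. Let
$$f=\mathbb E_{\tilde u}\operatorname{flat}(\tilde B;Q,c).$$
By Lemma 3.4, the average of $f$ over the planting choices is $1-o(1)$. The same holds for the corresponding quantity $f'$ on the right.

**Combining the estimates.** Fix planting choices with $E\cap E'=\emptyset$, and define
$$P(v_V,v_E)=\mathbb E_{\tilde u}\big[\operatorname{flat}(\tilde B;Q,c)\,\mathbf 1\{a_V=v_V,\ a_E=v_E\}\big].$$
Define $P'(v_V,v_{E'})$ symmetrically. By the definition of flatness, every $v\in\{\pm1\}^M$ satisfies
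$$\Pr[a=v]\ge2^{-|E'|}P(v_V,v_E),\qquad \Pr[a'=v]\ge2^{-|E|}P'(v_V,v_{E'}).$$
Multiply these inequalities and sum over $v$. Writing $P(v_V)$ and $P'(v_V)$ for the marginals, we get
$$2^{|M|}\Pr[a=a']\ \ge\ 2^{|V|}\sum_{v_V}P(v_V)P'(v_V).$$

The marginal $P$ lies pointwise below the distribution of $a_V$ and has total mass $f$. Therefore
$$\sum_{v_V}\big(2^{-|V|}-P(v_V)\big)_+\le\eta+1-f,$$
and similarly for $P'$. All $x,y\ge0$ satisfy $xy\ge1-(1-x)_+-(1-y)_+$. Apply this to $x=2^{|V|}P(v_V)$ and $y=2^{|V|}P'(v_V)$, and average over $v_V$:
$$2^{|M|}\Pr[a=a']\ \ge\ 1-\eta-\eta'-(1-f)-(1-f').$$
The four error terms are nonnegative and have mean $o(1)$. Choices with $E\cap E'\ne\emptyset$ have probability $o(1)$ and contribute a nonnegative amount. So (4.1) is at least $1-o(1)$. □

## 5 Related Work

The minimum key problem under the distinct ratio, and the sampling upper bound, are due to Motwani and Xu [13]. Hildebrant, Le, Ta and Vu [8] improved the sample size for the separation ratio. They also proved sampling and sketching lower bounds for that measure, which do not grow with $n$.

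The closest space lower bound is that of Cormode, Dickens and Woodruff [3]. They show that approximating the number of distinct values on a column set named after the stream can take $2^{\Omega(m)}$ bits. Their hard queries have very small distinct ratio, and their reduction is limited to one pass. Theorem 1.1 concerns ratios near 1, has no late query, and allows polynomially many passes. We know of no published space lower bound for finding quasi-identifiers that is polynomial in $n$ when $\epsilon$ is constant and $m$ is polylogarithmic.

Minimum key reduces to set cover, whose pass-space tradeoff was recently settled by Assadi and Sundaresan [1]. There the stream consists of the sets. Here it consists of tuples, and the elements to be covered are implicit pairs. Multi-pass lower bounds for other planted problems include the needle problem [11], uniformity testing [10] and Max-Cut [4].

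Several ingredients of our proof come from earlier work. Planting parity constraints on a matching follows the Boolean hidden matching problem [6], although here the matching has a short description and is never announced. Selecting one variable per group is familiar from pattern matrices [16]. One-sided comparison of rectangles is the corruption method, as in Razborov [15]. Lemma 3.2 produces block sources in the spirit of Chor and Goldreich [2]. It plays the role of the density-restoring partitions of [7] and the decompositions of [4], while also preserving program width. Expansion (3.4) adapts the decomposition that Forbes and Kelley [5] used to analyze pseudorandom generators.

## 6 Conclusions and Future Work

We proved that finding a $(1-\epsilon)$-distinct quasi-identifier no larger than the minimum key requires $ps\ge m\sqrt{n/\epsilon}\cdot n^{-o(1)}$, in the parameter range of Theorem 1.1. For small keys and subpolynomially many passes, the space used by uniform sampling cannot be improved by any polynomial factor.

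Three questions remain open. We do not know whether the dependence on $p$ is tight when $p$ is polynomial in $n$. When the minimum key has size close to $m$, a factor of about $\sqrt m$ separates our bound from that of [13]. Finally, our approximation lower bounds stop below ratio $4/3$, so they do not cover the logarithmic ratio that results from running the greedy algorithm on the sample.
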